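# Integral Action in Output Feedback under $C^0$-Small Model Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Astolfi and Praly proved that an output feedback with integral action regulates every nonlinear process that is $C^1$-close to the design model. We remove the condition on the derivatives. The model must be stabilizable by output feedback, weakly observable and topologically non-resonant, and its linearization must be controllable. Only controllability is a new hypothesis, and it cannot be omitted. We construct a switched output feedback that drives the regulated output exponentially to zero for a $C^1$-open and dense set of processes in a $C^0$ ball. This holds from every initial state in a prescribed compact subset of the nominal domain of attraction. For every process in the ball, the time average of the norm of that output tends to zero: almost surely with respect to a random probing sequence, and surely if the process is real-analytic. A smooth time-invariant version achieves asymptotic regulation for generic processes and initial states. These are existence results for noise-free measurements, with no bound on the length of the transient.

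**Index Terms.** Robust regulation, nonlinear control, output feedback, integral action, observability, topological degree, switching control, non-minimum phase systems.

## I. Introduction

A regulator is designed on a model and connected to a process that differs from it. We ask in what sense the two must be close for an output $y_r$ to be driven to zero, when the difference has no known structure.

For a linear system $\dot x=Ax+Bu$, $y=Cx+Du$, with regulated part $y_r=C_rx+D_ru$, the answer is classical [2]. Robust regulation against constant disturbances is possible exactly when

- (a) $(A,C)$ is detectable;
- (b) $(A,B)$ is stabilizable;
- (c) $\begin{pmatrix}A&B\\ C_r&D_r\end{pmatrix}$ has full row rank.

Astolfi and Praly [1], building on [3], obtained a nonlinear counterpart with no normal form or minimum phase assumption. If the functions defining the process are uniformly close to those of the model, their closed loop has an equilibrium where $y_r=0$ [1, Proposition 2]. If the derivatives are also close, the solutions converge to such an equilibrium [1, Proposition 3].

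To our knowledge, the gap between these two statements has remained. It reappears in discrete time in [4]. Larger uncertainties are treated under minimum phase, stability or contraction hypotheses [5]–[7]. For unstructured $C^0$ errors, the closest work is that of Bin, Astolfi and Marconi [8]. They prove robustness of harmonic rejection, which for an integrator means that the *signed* error has zero mean. This allows sustained oscillations. They also show by a counterexample that smooth finite-dimensional regulators cannot in general achieve asymptotic regulation for all small $C^0$ perturbations.

The difficulty is that a $C^0$-small error can change the linearization arbitrarily. It can reverse control directions and create limit cycles. We show that, if the linearization of the model is controllable, regulation is nevertheless exact for generic errors. For every error, the mean of $|y_r|$ can be brought to zero almost surely.

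Several ingredients are borrowed. Searching a countable list of controllers is the principle of universal adaptive control [9]–[11], and discarding those that fail a test is that of unfalsified control [12]. Reaching a small neighborhood before connecting a linear controller is used in the control of chaos [13]. Observation and steering phases alternate in [14]. Fixed point proofs of robust controllability appear in [15], [16].

A search presupposes that some candidate works. Here this must be proved from $C^0$ closeness alone. The main tool is Lemma 5, of which we know no earlier version: every process in the $C^0$ ball is *exactly* observable near the origin, although its output map may be constant on open sets. The proof is in the spirit of Newman's theorem on small periodic transformations [17].

Section II states the results. Sections III and IV contain the design, Section V the proofs of the propositions, and Section VI two examples.

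### Notations

$\mathbb B_a$ is the closed Euclidean ball of radius $a$ centered at the origin. A vector or matrix is *rational* if its entries are. *Analytic* means real-analytic.

## II. Robust Regulation by Output Feedback

### A. Problem Statement and Assumptions

The model is
$$\dot x=f(x,u),\qquad y=h(x)=(h_r(x),h_e(x)),\tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$, $y_r\in\mathbb R^r$ and $1\le r\le m$. The input lies in an open set $\mathcal U\subset\mathbb R^m$ containing $0$. The functions $f,h$ are $C^1$ and vanish at the origin.

A *process* is a system
$$\dot x=\xi(x,u),\qquad y=\zeta(x,u),\tag{2}$$
with $\xi,\zeta$ of class $C^1$ on $\mathbb R^n\times\mathbb R^m$. For a compact set $\mathcal Q$ and $\delta>0$, let $\mathcal P(\mathcal Q,\delta)$ be the set of processes satisfying
$$\max_{(x,u)\in\mathcal Q}\big(|\xi(x,u)-f(x,u)|+|\zeta(x,u)-h(x)|\big)<\delta .\tag{3}$$
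No bound is placed on their derivatives. For sets of processes, *open*, *dense* and *neighborhood* refer to the $C^1$ seminorm on $\mathcal Q$.

A *regulated equilibrium* is a zero $(x^*,u^*)$ of $(\xi,\zeta_r)$. It is *regular* if the linearization of (2) there satisfies (a)–(c).

Regularity is necessary for the conclusion of [1], even with a $C^1$ controller designed for the process itself. Indeed, a Hurwitz closed-loop Jacobian gives (a) and (b). If regulation survives small constant offsets in $(\xi,\zeta_r)$, differentiating the equilibrium with respect to them gives (c).

**Assumption 1.** There is a $C^1$ output feedback
$$\dot\eta=\alpha(\eta,y),\qquad u=\beta(\eta)\in\mathcal U,\tag{4}$$
with $\eta$ in an open subset of $\mathbb R^\ell$ and $\alpha,\beta$ vanishing at the origin, that makes the origin of (1), (4) asymptotically stable. Its domain of attraction is denoted by $\mathcal A\subset\mathbb R^N$, where $N=n+\ell$.

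**Assumption 2.** There is a neighborhood of $(0,0)$ with the following property. Two solutions of (1) on $[0,\infty)$ coincide if they have the same continuous input, have the same output, and keep $(x,u)$ in this neighborhood.

**Assumption 3.** The linearization of (1) at the origin is controllable.

**Assumption 4.** For each neighborhood $\mathcal E$ of $(0,0)$, every continuous map that is uniformly close enough to $(f,h_r)$ on $\mathcal E$ has a zero in $\mathcal E$.

The hypotheses of [1] imply Assumptions 1, 2 and 4:

- Assumption 1 is the conclusion of [1, Proposition 1].
- The tunable observers of [1] reconstruct $x(t)$, for any $t>0$, with arbitrary accuracy. This gives Assumption 2. An observable linearization also suffices.
- Condition (c) for the model gives Assumption 4, by Brouwer's theorem applied to $(f,h_r)$ composed with a right inverse of its Jacobian.

Assumption 3 is additional. Proposition 5 shows why it is there.

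### B. Main results

The controllers depend on a *probing sequence* $\omega=(\omega_1,\omega_2,\dots)$ in the unit ball of $\mathbb R^N$. "Almost every $\omega$" refers to independent uniform draws.

A solution of a switched closed loop is *exactly regulated* if it has finitely many switches and $y_r$ tends to zero exponentially. The constants may depend on the solution.

**Proposition 1.** *Let Assumptions 1–4 hold and let $\mathcal C\subset\mathcal A$ be compact. There exist a compact set $\mathcal Q\subset\mathbb R^n\times\mathcal U$, an open neighborhood $\mathcal E\subset\mathcal Q$ of the origin, a number $\delta>0$, and switched output feedbacks $\Sigma_\omega$ such that, with $\mathcal P=\mathcal P(\mathcal Q,\delta)$:*

1. *For every process in $\mathcal P$, every $\omega$ and every initial state $(x,\eta)\in\mathcal C$, the solution exists on $[0,\infty)$ and switches finitely often in bounded time. It keeps $(x,u)$ in $\mathcal Q$ and $(x,\eta)$ in a fixed compact subset of $\mathcal A$.*
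2. *Every process in $\mathcal P$ has a regulated equilibrium in $\mathcal E$. The set $\mathcal R$ of those having at least one regular such equilibrium is open and dense in $\mathcal P$.*
3. *Suppose that the Jacobian of (1), (4) at the origin is Hurwitz, and that $\alpha(\eta,y)=0$ implies $y_r=0$. Then, for all processes in a neighborhood of the model and all initial states in $\mathcal C$, $\Sigma_\omega$ never switches and coincides with (4).*

*Proof:* See Section V-A.

Point 3 is the setting of [1, Proposition 3], so the behavior obtained there under $C^1$-small errors is retained. The next two propositions concern the same controllers, under the same assumptions, on the whole $C^0$ ball.

**Proposition 2.** *For every process in $\mathcal P$ and every initial state in $\mathcal C$,*
$$\lim_{t\to\infty}\frac1t\int_0^t|y_r(s)|\,ds=0\tag{5}$$
*for almost every $\omega$. If the process is analytic, (5) holds for every $\omega$.*

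*Proof:* See Section V-B.

Since $y_r$ is bounded, (5) says that $y_r\to0$ outside a set of times of density zero. The main result is the following.

**Proposition 3.**

1. *There is an open and dense set $\mathcal G\subset\mathcal P$, containing every analytic member of $\mathcal R$, such that the solution is exactly regulated for every process in $\mathcal G$, every initial state in $\mathcal C$ and every $\omega$.*
2. *For every process in $\mathcal R$ and every initial state in $\mathcal C$, the solution is exactly regulated for almost every $\omega$.*

*Proof:* See Section V-C.

Point 1 is deterministic, since one may take $\omega=0$. Switching can be avoided at the price of a weaker conclusion.

**Proposition 4.** *Let Assumptions 1, 3 and 4 hold and let $\mathcal C\subset\mathcal A$ be compact. There exist $\mathcal Q,\mathcal E,\delta$ satisfying point 2 of Proposition 1, and time-invariant $C^1$ output feedbacks $\Sigma'_\omega$ of dimension $\ell+N+r+1$, with the following properties. Fix the initial value of the states other than $\eta$ anywhere in a certain nonempty open set. Then:*

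1. *For every process in $\mathcal R$, every initial state in $\mathcal C$ and almost every $\omega$, the whole solution is bounded and $y_r\to0$.*
2. *For almost every $\omega$, the same conclusion holds on an open and dense subset of $\mathcal P\times\mathcal C$.*

*Proof:* See Section V-D.

**Proposition 5.** *Let $\mathcal Q$ be a compact neighborhood of the origin and let $\delta>0$.*

1. *Suppose the model is linear and its uncontrollable part has dimension at least two. Then there are a nonempty open subset of $\mathcal P(\mathcal Q,\delta)$ and a nonempty open set of initial states for which no input keeping $(x,u)$ in $\mathcal Q$ achieves (5). These states can be taken in any given neighborhood of $0$.*
2. *For the model $\dot x_1=x_1+x_2$, $\dot x_2=u$, $y=x$, $y_r=x_2$, the set $\mathcal P(\mathcal Q,\delta)$ contains a smooth process with the following property. Under any finite-dimensional $C^1$ controller, the closed-loop initial states giving a bounded solution with $y_r\to0$ form a Lebesgue null set.*

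*Proof:* See Section V-E.

The model $\dot x=(u,-x_2,-x_3)$, $y=x$, $y_r=x_1$ satisfies the hypotheses of [1] and falls under point 1. So Assumption 3 cannot be omitted, whatever the controller. By point 2 and Fubini's theorem, $\mathcal R$ cannot be replaced by $\mathcal P$ in Proposition 4.

**Remark 1.** Suppose the model is linear, controllable and observable, satisfies (c), and has $\mathcal U=\mathbb R^m$. Then the errors need not be small. Apply the propositions with a linear feedback (4) and $\mathcal C=\mathbb B_1$, in variables divided by $\lambda$. An error globally bounded by $\Delta$ becomes one bounded by $\Delta/\lambda$. Large $\lambda$ therefore covers any prescribed $\Delta$ and any compact set of initial states.

## III. Steering and Regulator Design

### A. Adding an auxiliary input

We replace (4) by
$$\dot\eta=\tilde\alpha(\eta,y)+v_2,\qquad u=\tilde\beta(\eta)+v_1,\tag{6}$$
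where $(\tilde\alpha,\tilde\beta)$ is $(\alpha,\beta)$ or an approximation of it. The *extended process* (2), (6) has state $\chi=(x,\eta)$, input $v=(v_1,v_2)$ and measured output $Y=(y,\eta)$. The *extended model* is (1), (6) with the pair $(\alpha,\beta)$.

Given a compact set $\Omega\subset\mathcal A$, put $\bar y=1+\max_\Omega|h|$. A $C^1$ pair $(\tilde\alpha,\tilde\beta)$ is *admissible* if it vanishes at the origin and is within $\delta$ of $(\alpha,\beta)$ for $|y|\le\bar y$ and $\eta$ in the projection of $\Omega$.

**Lemma 1.** *Under Assumptions 1, 3 and 4, one can choose $\mathcal Q$, $\mathcal E$, numbers $\mu,\rho>0$, $T>1$, $\delta\in(0,1]$, a compact set $\Omega$ with $\mathcal C\cup\mathbb B_{3\rho}\subset\Omega\subset\mathcal A$, and smooth inputs*
$$v_\theta:[0,T]\to\mathbb B_\mu,\qquad \theta\in\Theta:=\mathbb B_{2\rho}\subset\mathbb R^N,$$
*linear in $\theta$ and supported in $(T-1,T)$, such that the following holds for every process in $\mathcal P$ and every admissible pair.*

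1. *Under inputs with $|v|\le\mu$, solutions starting in $\Omega$ stay in $\Omega$, with $(x,u)\in\mathcal Q$ and $|y|\le\bar y$.*
2. *The state $S_\theta(\chi)$ reached at time $T$ from $\chi\in\Omega$ under $v_\theta$ satisfies*
$$|S_\theta(\chi)-\theta|\le\rho .\tag{7}$$
3. *There is a regulated equilibrium in $\mathcal E$. Each one gives a regulated equilibrium*
$$\chi^*=(x^*,0),\qquad v^*=\big(u^*,-\tilde\alpha(0,\zeta(x^*,u^*))\big)$$
*of the extended process, with $|\chi^*|<\rho$ and $|v^*|<\mu/2$.*

*If Assumption 2 also holds, one can in addition choose times $t_1,\dots,t_d\in(0,T-1)$ and a smooth map $E$, independent of the process, such that:*

4. *The record $R(\chi)=(Y(t_1),\dots,Y(t_d))$ produced from $\chi$ with $v=0$ satisfies*
$$|E(R(\chi))-\chi|\le\rho/10\qquad\forall\chi\in X:=\mathbb B_{3\rho}.\tag{8}$$

*Proof:* We first work with the extended model.

*Invariance.* By the converse Lyapunov theorem [18], there is a smooth positive definite function $V$, proper on $\mathcal A$, with $\dot V<0$ off the origin when $v=0$. Take $\Omega=\{V\le c\}\supset\mathcal C$ with $c>0$. Choose $\mu$ so that, for $|v|\le\mu$, we have $\dot V<0$ on $\{V=c\}$ and $\beta(\eta)+v_1\in\mathcal U$ on $\Omega$. Let $\mathcal Q\subset\mathbb R^n\times\mathcal U$ be a compact neighborhood of
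$$\{(x,\beta(\eta)+v_1):(x,\eta)\in\Omega,\ |v_1|\le\mu\}.$$

*Steering.* The linearization of the extended model is controllable. Indeed, a left eigenvector annihilating the input matrix has zero $\eta$-component, and then vanishes by Assumption 3. So there are smooth inputs supported in $(0,1)$, linear in $\theta$, that steer the linearization from $0$ to $\theta$.

For the extended model, their endpoint is $\theta+o(|\theta|)$. Choose $\rho$ so that $\mathbb B_{3\rho}\subset\Omega$ and, for $\theta\in\Theta$, these inputs are bounded by $\mu$ and the endpoint error is at most $\rho/4$. From initial states in a small ball around $0$, the error is then at most $\rho/2$. For every large $T$, the input $v=0$ brings all of $\Omega$ into that ball at time $T-1$. Define $v_\theta$ by shifting the above inputs to $(T-1,T)$.

*Observation.* Suppose Assumption 2 holds. Two solutions from $\Omega$ with $v=0$ and the same $Y$ have the same $u$, and both tend to $0$. They therefore coincide at large times, hence at all times.

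By compactness, finitely many times $t_i>0$ separate all pairs in $X$ at distance at least $\rho/10$. Take $T>1+\max t_i$ and let $R_0$ be the record of the extended model. For some $\gamma>0$, on $X\times X$,
$$|R_0(\chi)-R_0(\chi')|<2\gamma\ \Longrightarrow\ |\chi-\chi'|<\rho/10 .$$
Cover $R_0(X)$ by finitely many open balls of radius $\gamma$ centered at points $R_0(\chi_i)$, $\chi_i\in X$. Take smooth functions $\lambda_i\ge0$ supported in these balls, with sum $1$ near $R_0(X)$, and put $E=\sum_i\lambda_i\chi_i$. Then (8) holds for every map $R$ uniformly close enough to $R_0$.

*Passage to the process.* Choose $\mathcal E\subset\mathcal Q$ on which $|x|<\rho$ and $|(u,\alpha(0,h(x)))|<\mu/4$. On $\Omega\times\mathbb B_\mu$, the vector fields and output maps of the extended process and extended model differ by $O(\delta)$, with a constant depending only on (1), (4) and the sets already fixed. This gives point 1 for small $\delta$.

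Gronwall's inequality, used with the Lipschitz constant of the extended *model*, shows that the solutions differ by $O(\delta)$ on $[0,T]$. This gives points 2 and 4. Point 3 follows from Assumption 4 and the choice of $\mathcal E$, after a last reduction of $\delta$. ∎

We call the application of $v_\theta$ the *move* $\theta$. By (7), every move ends in $X$. Except in Section V-D and in the initial phase of Section IV-C, we use one fixed *polynomial* admissible pair. The extension of an analytic process is then analytic.

**Lemma 2.** *For every process in $\mathcal P$, every $\chi\in\Omega$ and every $b\in\mathbb B_\rho$, some $\theta\in\Theta$ satisfies $S_\theta(\chi)=b$.*

*If $G\subset\mathbb B_\rho$ is a ball and $\theta$ is uniform on $\Theta$, then $S_\theta(\chi)\in G$ with probability at least some $p_0>0$. The number $p_0$ is independent of $\chi$ and locally uniform in the process.*

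*Proof:* By (7), the continuous map $\theta\mapsto b+\theta-S_\theta(\chi)$ sends $\Theta$ into itself. Brouwer's theorem gives the first claim.

By the variational equation, $\theta\mapsto S_\theta(\chi)$ has a Lipschitz constant $L$ that is independent of $\chi$ and locally uniform in the process. The preimage of $G$ is mapped onto $G$, so its volume is at least $L^{-N}\operatorname{vol}(G)$. ∎

### B. Adding an integral action

We use the local part of the total stability argument of [1], [3].

**Lemma 3.** *Let $e$ be an equilibrium of a $C^1$ vector field $\varphi$, with Hurwitz Jacobian. There is $\lambda>0$ such that, for every small $\varepsilon>0$, there is $\gamma>0$ with the following property. Every vector field that is $\gamma$-close to $\varphi$ in $C^1(e+\mathbb B_\varepsilon)$ has an equilibrium $\tilde e\in e+\mathbb B_\varepsilon$. Its solutions from $e+\mathbb B_\gamma$ remain in $e+\mathbb B_\varepsilon$ and are within $\varepsilon\exp(-\lambda t)$ of $\tilde e$ at time $t$.*

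*Proof:* Choose $\Pi>0$ and $\lambda>0$ with $\Pi\varphi'(e)+\varphi'(e)^\top\Pi\le-4\lambda\Pi$. Take a small ellipsoid centered at $e$ for the norm defined by $\Pi$. Every sufficiently close field $\tilde\varphi$ points inward on its boundary and satisfies $\Pi\tilde\varphi'+\tilde\varphi'^\top\Pi\le-2\lambda\Pi$ inside it. Its flow thus contracts the ellipsoid at rate $\lambda$ to an equilibrium. The stated bounds hold if the ellipsoid is small enough. ∎

A *local regulator* $\Lambda$ has state $\varsigma=(z,q)\in\mathbb R^r\times\mathbb R^N$ and equations
$$\dot z=y_r,\qquad \dot q=F\varsigma+HY+q^\circ,\qquad v=K\varsigma+v^\circ,\tag{9}$$
with rational coefficients and $|v^\circ|<\mu/2$. For an integer $k\ge1$, consider the test
$$|\varsigma(t)|<\tfrac12,\qquad |v(t)|<\tfrac\mu2,\qquad |y_r(t)|<\tfrac1k e^{-t/k},\tag{10}$$
where $t$ is counted from the connection of $\Lambda$.

**Lemma 4.** *Consider a process with a regular regulated equilibrium in $\mathcal E$. There exist $\Lambda$, $k$, $\gamma>0$ and a neighborhood $\mathcal W$ of the process such that (10) holds for all $t\ge0$, for every process in $\mathcal W$, whenever $|\chi(0)-\chi^*|<\gamma$ and $|\varsigma(0)|<\gamma$.*

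*Proof:* Let $(\mathbf A,\mathbf B,\mathbf C,\mathbf D)$ be the linearization of the extended process at $(\chi^*,v^*)$, and let $Y^*$ be its output there.

Taking $(u,\dot\eta)$ as input is an invertible feedback transformation. It turns this linearization into that of (2) together with $\ell$ decoupled integrators. So (b) and (c) hold. If the deviations of $v$ and $Y$ vanish, so do those of $\eta$, $u$ and $y$. So (a) holds.

By (b) and (c), the linearization augmented with $\dot z=y_r$ has a stabilizing state feedback gain $K$. By (a), some $H$ makes $\mathbf A-H\mathbf C$ Hurwitz. With $v=v^*+K\varsigma$ and
$$\dot q=\mathbf Aq+\mathbf BK\varsigma+H(Y-Y^*-\mathbf Cq-\mathbf DK\varsigma),$$
the point $(\chi^*,0)$ is an equilibrium with Hurwitz Jacobian.

Small changes of the coefficients and of the process are $C^1$-small changes of this closed loop near $(\chi^*,0)$. Under them, $y_r$ remains a Lipschitz function of $(\chi,\varsigma)$ there, with a uniform constant $c$. It vanishes at any equilibrium, because $\dot z=y_r$.

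Apply Lemma 3. Take $k\ge1/\lambda$, and take $\varepsilon<1/(ck)$ small enough for the first two inequalities of (10). Finally, choose rational coefficients close enough to those above, and reduce $\gamma$ and $\mathcal W$ as needed. ∎

## IV. Observation and Supervisor Design

The radius $\gamma$ in Lemma 4 may be far smaller than $\delta$, so the estimate (8) is too coarse to reach it. We need exact information on the state.

### A. Observability of every process in the ball

A *word* is a nonempty finite sequence $w=(\theta_1,\dots,\theta_l)$ in $\Theta$, of length $|w|=l$. Let $S_w(\chi)$ be the state after these moves. The records collected during them form the vector
$$R_w(\chi)=\big(R(\chi),\,R(S_{\theta_1}\chi),\,\dots,\,R(S_{\theta_{l-1}}\cdots S_{\theta_1}\chi)\big).$$

**Lemma 5.** *For every process in $\mathcal P$, any two distinct points of $X$ are separated by $R_w$ for some rational word $w$. Moreover, $R$ is injective on some closed ball $G\subset\mathbb B_\rho$ of positive radius.*

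*Proof:* Put $\varepsilon=\rho/10$ and $O=E\circ R$. On $X$, write $\chi\sim\chi'$ if $R_w(\chi)=R_w(\chi')$ for all words. By continuity, rational words define the same relation.

This is a closed equivalence relation, preserved by each $S_\theta$. The map $O$ is constant on each class, so (8) shows that classes have diameter at most $2\varepsilon$. Each $S_\theta$ is a flow map, hence injective and $C^1$ with invertible Jacobian.

*Step 1: a finite fiber.* By Sard's theorem, valid for $C^1$ maps between spaces of equal dimension, $O$ has a regular value $c$ with $|c|<\varepsilon$. By (8), the set $Z=X\cap O^{-1}(c)$ lies in $\mathbb B_{2\varepsilon}$. It is compact and discrete, hence finite. The linear homotopy from $O$ to the identity avoids $c$ on $\partial X$. The Brouwer degree therefore gives
$$\sum_{\chi\in Z}\operatorname{sign}\det O'(\chi)=1.\tag{11}$$
In particular, $Z$ is nonempty. Near any of its points $O$ is injective, and so is $R$. This provides $G$.

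*Step 2: the size of the classes.* Let $\chi\in X$ and $b\in\mathbb B_\rho$. By Lemma 2, some $S_\theta$ maps the class of $\chi$ injectively into that of $b$. Taking $b\in Z$ shows that all classes are finite. It also follows that the classes of the points of $\mathbb B_\rho$ have a common cardinality $\kappa$, and that no class in $X$ is larger.

*Step 3: a covering.* Let $D$ be the interior of $\mathbb B_\rho$. Take $\chi\in D$, with class $\{\chi_1,\dots,\chi_\kappa\}$. These points are interior to $X$. Choose $\theta$ with $S_\theta\chi\in Z$ and put $g=O\circ S_\theta$. Every $S_\theta\chi_i$ lies in $Z$. So the $\chi_i$ have disjoint open neighborhoods $U_i\subset X$ on each of which $g$ is a diffeomorphism.

Since $\sim$ is closed and $X$ is compact, the class of any $\chi'$ close to $\chi$ lies in $\bigcup_iU_i$. As $g$ is constant on this class, each $U_i$ contains at most one of its points. By Step 2 it contains exactly one, namely $(g|_{U_i})^{-1}(g(\chi'))$.

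Thus $\{(\chi,\chi')\in D\times X:\chi\sim\chi'\}$ is a $\kappa$-sheeted covering of $D$. It is trivial because $D$ is simply connected. Hence there are $C^1$ maps $\sigma_1,\dots,\sigma_\kappa:D\to X$, with invertible Jacobians, that enumerate the class of each point.

*Step 4: orientation.* We have $|\sigma_i(\chi)-\chi|\le2\varepsilon$, so $\sigma_i$ has degree one at $0$ on $\mathbb B_{3\varepsilon}$. Its Jacobian determinant is therefore positive somewhere, hence everywhere on $D$.

Differentiating $O\circ\sigma_i=O$ shows that $\det O'$ has constant sign on each class contained in $Z$. The set $Z$ is a union of classes, each with $\kappa$ points. So $\kappa$ divides the sum in (11), and $\kappa=1$. ∎

### B. A single experiment for analytic processes

The next step is a Noetherian argument of the kind used for universal inputs [19]. It relies on Frisch's theorem [20]: the ring of germs of analytic functions along a compact semianalytic subset of a real Euclidean space is Noetherian.

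**Lemma 6.** *For every analytic process in $\mathcal P$, there is a rational word $w$ such that $R_w$ is injective on $X$.*

*Proof:* Each $R_w$ is analytic near $X$. Let $I_w$ be the ideal of germs along $X\times X$ generated by the components of $R_w(\chi)-R_w(\chi')$.

Suppose $R_w(\chi)=R_w(\chi')$ with $\chi\ne\chi'$. The points $S_w\chi$ and $S_w\chi'$ are distinct and lie in $X$. By Lemma 5, a rational word separates them. Appending it to $w$ strictly enlarges $I_w$. Starting from $w=(0)$, this procedure must stop, by Frisch's theorem. ∎

A *table* is a map from a space of records to the rational points of $\Theta$ that is constant on the half-open cubes of some dyadic grid, and zero outside finitely many of them. There are countably many tables.

**Lemma 7.** *Consider a process in $\mathcal P$ for which $R_w$ is injective on a compact set $G\subset X$. Let $b\in\mathbb B_\rho$ and $\gamma>0$. There is a table $\tau$ such that*
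$$\big|S_{\tau(R_w(\chi))}(S_w(\chi))-b\big|<\gamma\qquad\forall\chi\in G,\tag{12}$$
*for this process and all processes in a neighborhood of it.*

*Proof:* By Lemma 2, the relatively open sets
$$\{\chi\in G:|S_\theta S_w\chi-b|<\gamma/2\},\qquad\theta\text{ rational},$$
cover $G$. Extract a finite subcover. It has a Lebesgue number, and the inverse of $R_w|_G$ is uniformly continuous. So there is $a>0$ such that any subset of $G$ whose image has diameter at most $3a$ lies in one member of the subcover.

Take a grid whose cubes have diameter at most $a$. For each cube, consider the points of $G$ whose records are within distance $a$ of it. If there are any, assign to the cube the label $\theta$ of a member containing them all. Otherwise assign $0$.

Then (12) holds. It persists when $R_w$ changes by less than $a$ and the finitely many maps $S_\theta S_w$ change by less than $\gamma/2$, uniformly on $G$. This is the case for nearby processes. ∎

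### C. Definition of $\Sigma_\omega$

A *plan* consists of a rational word $w$, a table $\tau$ for its records, an integer $k\ge1$, and one of the following:

- a local regulator $\Lambda$, for a *regulating plan*;
- a rational vector $v^\circ$ with $|v^\circ|<\mu/2$, for a *holding plan*.

Fix a list, indexed by $j\ge1$, in which every plan occurs infinitely often. Put $T_j=(|w_j|+2)T$.

**Runs.** Suppose the $i$-th run uses entry $j$. It begins with a preparation of duration $T_j$: the move $2\rho\omega_i$, then the word $w_j$, then the move that $\tau_j$ assigns to the records of that word. What follows depends on the plan.

- A regulating plan connects $\Lambda_j$ with $\varsigma=0$ and keeps it while (10) holds with $k=k_j$. If the test fails, the run ends and entry $j$ is discarded.
- A holding plan applies $v_j^\circ$ while $|y_r|<1/k_j$, for at most $k_j^2T_j$ time units. The run is a *success* if this maximal duration is reached. Let $n_j$ count the completed runs of entry $j$, and $n_j^+$ its successes. The entry is discarded as soon as
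$$n_j-k_jn_j^+>j.\tag{13}$$

**Initial phase.** The controller starts with (4) and keeps it while
$$|y_r(t)|<Me^{-t/M},\tag{14}$$
where $M$ is fixed in Section V-A. If (14) fails, it passes to (6) with the polynomial pair and makes its first decision.

**Decisions.** Entry $j$ is *available* at time $t$ if it has not been discarded and
$$\sum_{l\le j}(l+1)T_l\le\sqrt t .\tag{15}$$
At a decision time, the controller takes the first possible action among the following:

1. run the available regulating entry of least index;
2. run an available holding entry with largest $k_j$, breaking ties by least index;
3. wait for $T$ time units with $v=0$.

The next decision is made when this action ends.

## V. Proofs of Propositions

### A. Proof of Proposition 1

We always have $|v|\le\mu$, and decisions are at least $T$ apart. Each run has finitely many phases. Point 1 thus follows from Lemma 1, as does the existence of a regulated equilibrium in $\mathcal E$.

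At a regular equilibrium, $(\xi,\zeta_r)$ has a surjective differential. Nearby processes therefore have a nearby regulated equilibrium. Since (a)–(c) are open conditions, $\mathcal R$ is open.

Now take any process in $\mathcal P$ and a regulated equilibrium $(x^*,u^*)\in\mathcal E$. Since $r\le m$, the quadruples satisfying (a)–(c) are dense. Adding to $(\xi,\zeta)$ a suitable arbitrarily small linear function of $(x-x^*,u-u^*)$ makes this equilibrium regular. So $\mathcal R$ is dense.

For point 3, apply Lemma 3 to (1), (4). At some common time, all nominal solutions from $\mathcal C$ lie in $\mathbb B_{\gamma/2}$. For processes near the model, they lie in $\mathbb B_\gamma$. At the perturbed equilibrium $\alpha=0$, hence $y_r=0$. Thus $|y_r(t)|\le ce^{-\lambda t}$, with constants uniform over $\mathcal C$ and over a neighborhood of the model. With $M>\max\{c,1/\lambda\}$, (14) never fails.

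If the hypotheses of point 3 do not hold, take $M=1$. ∎

### B. Proof of Proposition 2

Fix the process and the initial state. Whether the $i$-th run takes place, its entry and its initial state are Borel functions of $\omega_1,\dots,\omega_{i-1}$.

*Step 1: good holding plans.* For an analytic process, take $G=X$ and $w$ from Lemma 6. Otherwise take $G$ from Lemma 5 and $w=(0)$. In the first case, the opening move of a run always ends in $G$. In the second, Lemma 2 shows that it does so with conditional probability at least $p_0>0$.

Let $(\chi^*,v^*)$ be given by Lemma 1, and fix $k>1/p_0$, with $p_0=1$ in the analytic case. By continuous dependence, there are $\gamma>0$ and a rational $v^\circ$ near $v^*$ with the following property. From any state within $\gamma$ of $\chi^*$, the input $v^\circ$ keeps $|y_r|<1/k$ for $k^2(|w|+2)T$ time units.

Lemma 7, with $b=\chi^*$, now gives a holding plan that succeeds whenever its opening move ends in $G$. Note that $p_0$ does not depend on $k$.

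*Step 2: some copy of this plan is never discarded.* In the analytic case, all its runs succeed and (13) never holds. Otherwise, since $kp_0>1$, there is $\lambda>0$ with
$$e^{\lambda}\big(1-p_0+p_0e^{-\lambda k}\big)\le1 .$$
Let entry $j$ be a copy of the plan. Indexed by the total number of runs, $\exp(\lambda(n_j-kn_j^+))$ is a nonnegative supermartingale starting at $1$. We keep it constant after the last completed run, if there is one.

By the maximal inequality, (13) ever holds with probability at most $e^{-\lambda j}$. There are copies with arbitrarily large $j$, so almost surely one is never discarded. Almost surely, this holds for all integers $k>1/p_0$ at once.

*Step 3: the cost.* If there are finitely many decisions, either the initial phase or a regulating run lasts forever. Then (5) follows from (14) or (10). Suppose there are infinitely many.

A regulating entry $j$ is run at most once. By (10), it contributes at most $\bar yT_j+1\le\bar y(j+1)T_j$ to $\int|y_r|$.

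Let $d_j$ be the time spent on a holding entry $j$ before time $t$. By (13), at most $j+1+k_jn_j^+$ of its runs have started. Also $n_j^+k_j^2T_j\le d_j$. Its contribution is therefore at most
$$\bar yT_j(j+1+k_jn_j^+)+\frac{d_j}{k_j}\ \le\ \bar y(j+1)T_j+\frac{(\bar y+1)d_j}{k_j}.$$

Fix $k>1/p_0$. From some decision time $t_0$ on, the entry found in Step 2 is always available. After $t_0$ the controller never waits, and it runs no holding entry with $k_j<k$. Summing the contributions and using (15), we get
$$\int_0^t|y_r|\ \le\ \bar yt_0+\bar y\sqrt t+\frac{(\bar y+1)t}{k}.$$
Divide by $t$, let $t\to\infty$, and then let $k\to\infty$. ∎

### C. Proof of Proposition 3

A solution with finitely many decisions is exactly regulated, by (14) or (10). If there are infinitely many, the decision times tend to infinity. The priority rule then implies that every regulating entry is run, and that each such run ends.

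Take a process in $\mathcal R$, with $\chi^*,\Lambda,k,\gamma$ from Lemma 4. Choose $G$ and $w$ as in Step 1 above, and choose $\tau$ by Lemma 7 with $b=\chi^*$. A run of the regulating plan $(w,\tau,k,\Lambda)$ never ends if its opening move ends in $G$.

For point 1, suppose the process is analytic, so that $G=X$. By (7) and Lemmas 4 and 7, no run of this plan ends, for any process in an open neighborhood of the given one. This holds for all initial states and all $\omega$. These solutions therefore have finitely many decisions.

Let $\mathcal G$ be the union of these neighborhoods. It is open and contains every analytic member of $\mathcal R$. It is dense, because $\mathcal R$ is open and dense and polynomials are dense for the $C^1$ seminorm on $\mathcal Q$.

For point 2, infinitely many decisions would require infinitely many runs of this plan, with every opening move missing $G$. By Lemma 2, the probability that the first $l$ such runs take place and all miss is at most $(1-p_0)^l$. This tends to zero. ∎

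### D. Proof of Proposition 4

We use (6) with the original pair $(\alpha,\beta)$. Points 1–3 of Lemma 1, Lemmas 2–4 and the proof of point 2 of Proposition 1 do not need Assumption 2.

*The controller.* List the local regulators so that each occurs infinitely often. Write the $i$-th as $\dot\varsigma=F_i(\varsigma,Y)$, $v=K_i(\varsigma)$. Put $s_i=(i-1)(T+4)$ and choose smooth functions as follows:

- $a:\mathbb R\to[0,1]$ equals $1$ near each $[s_i,s_i+T+1]$, and equals $0$ on $(-\infty,-1]$ and on each $J_i=[s_i+T+2,s_i+T+3]$.
- $b_i:\mathbb R\to[0,1]$ is supported in $[s_i+T,s_{i+1}]$ and equals $1$ on $[s_i+T+1/i,\,s_i+T+3]$.
- $\lambda\ge0$ is supported in $\bigcup_i[s_i,s_i+T]$ and has integral $i$ over the $i$-th interval.
- $c(\varsigma)$ equals $1$ on $\mathbb B_{1/2}$ and $0$ outside $\mathbb B_1$.
- $\operatorname{sat}$ takes values in $\mathbb B_\mu$ and is the identity on $\mathbb B_{\mu/2}$.

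With $v_\theta$ extended by zero, $\Sigma'_\omega$ consists of (6) and
$$\begin{aligned}
\dot s&=a(s)+(1-a(s))|y_r|^2,\\
\dot\varsigma&=-\lambda(s)\varsigma+c(\varsigma)\sum_ib_i(s)F_i(\varsigma,Y),\\
v&=\sum_i\big[v_{2\rho\omega_i}(s-s_i)+b_i(s)\operatorname{sat}(K_i(\varsigma))\big].
\end{aligned}\tag{16}$$
The sums are locally finite. Start with $s<-1$ and $|\varsigma|<1$. Then $|v|\le\mu$, $\chi\in\Omega$ and $|\varsigma|\le1$ at all times, and solutions exist on $[0,\infty)$.

If $s$ is bounded, the whole solution is bounded, and so is $\dot y_r$. Since $\dot s\ge\min\{1,|y_r|^2\}$, Barbalat's lemma gives $y_r\to0$. It therefore suffices to bound $s$.

*Point 1.* Take a process in $\mathcal R$, with $\chi^*,\Lambda,k,\gamma,\mathcal W$ from Lemma 4. Reduce $\gamma$ so that the open ball $G$ of center $\chi^*$ and radius $\gamma/2$ lies in $\mathbb B_\rho$. Reduce $\mathcal W$ so that it is open and Lemma 2 holds on it with a single $p_0$.

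Let $i$ be an index of $\Lambda$. Call a solution *captured at $i$* if $s$ reaches $s_i$ and the ensuing move ends in $G$. At the end of that move, $|\varsigma|\le e^{-i}$. During the next $1/i$ time units, $(\chi,\varsigma)$ changes by $O(1/i)$, uniformly over $\mathcal W$ and over these indices.

For large such $i$, Lemma 4 then applies as long as $s\le s_i+T+3$, since (10) keeps the cutoffs inactive. Over this period, $\int|y_r|^2\le1/(2k)<1$. So $s$ cannot cross the unit interval $J_i$.

Given the past, a solution reaching $s_i$ is captured with probability at least $p_0$. There are infinitely many such indices, so $s$ is almost surely bounded.

*Point 2.* Reaching $s_i$ and being captured at $i$ are open conditions on the pair (process, initial state), because $\dot s=1$ near $[s_i,s_i+T]$.

Fix a nonempty open set $W\subset\mathcal W\times\mathcal C$ and a dense sequence in it. Consider the event that $W$ contains no nonempty open set on which every solution has bounded $s$. On this event, for each $i$, some pair in $W$ reaches $s_i$. Hence some term of the dense sequence does.

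The first such term is a measurable function of $\omega_1,\dots,\omega_{i-1}$. For each large index $i$ of $\Lambda$, it is captured with conditional probability at least $p_0$. A capture would produce an open set with bounded $s$. The event thus has probability zero.

Finally, $\mathcal R\times\mathcal C$ is open and dense in $\mathcal P\times\mathcal C$, and it has a countable base of such sets $W$. This proves point 2. ∎

### E. Proof of Proposition 5

*Point 1.* Choose coordinates $x=(x_c,x_u)$ in which $\dot x_u=A_ux_u$, with $\dim x_u\ge2$. Let $h_1$ be the first regulated output of the model. There is a constant $c$ such that $|\frac{d}{dt}h_1(x)|\le c$ for every process in $\mathcal P(\mathcal Q,\delta)$, as long as $(x,u)\in\mathcal Q$. Choose $\nu>0$ with
$$\frac{\delta}{2\pi}-\frac{2\pi c}{\nu}\ge\frac\delta7 .$$

Let $g$ be a smooth vector field that equals $A_ux_u$ outside $\mathbb B_2$ and has $(\cos\nu t,\sin\nu t,0,\dots,0)$ as an asymptotically stable periodic orbit. Let $\psi$ be smooth, with $|\psi|\le2$ and $\psi(s)=s$ on $[-1,1]$. Modify the model by setting
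$$\dot x_u=\varepsilon g(x_u/\varepsilon),\qquad y_{r,1}=h_1(x)+\tfrac\delta4\,\psi(x_{u,1}/\varepsilon).$$
For small $\varepsilon$, this process satisfies (3).

On the rescaled orbit, the second term of $y_{r,1}$ is a sinusoid of amplitude $\delta/4$. The average of $|b+\frac\delta4\cos\nu t|$ over a period is at least $\delta/(2\pi)$ for every constant $b$. During a period, $h_1(x)$ changes by at most $2\pi c/\nu$. So the average of $|y_r|$ over each period is at least $\delta/7$, whatever the input.

Now take a sufficiently close process and $x_u(0)$ sufficiently near the orbit. By asymptotic stability, $x_u$ stays near the orbit. By Gronwall's inequality, it follows a solution on the orbit closely over each period. Both statements are uniform over inputs keeping $(x,u)\in\mathcal Q$. The averages thus remain above $\delta/8$, and (5) fails. Since $\varepsilon$ is arbitrarily small, such initial states can be placed in any given neighborhood of $0$.

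*Point 2.* Let $\psi$ be smooth and zero near $0$, with $\sup_s|\psi(s)-s|<\delta$. Consider
$$\dot x_1=x_1+\psi(x_2),\qquad\dot x_2=u,\qquad y=x.$$
If $x_2\to0$, then $\dot x_1=x_1$ at large times. Boundedness forces $x_1(j)=0$ for some integer $j$. The time-$j$ map of the closed loop is a $C^1$ diffeomorphism between open sets, so the preimage of $\{x_1=0\}$ is null. The union of these preimages over $j$ is null too. ∎

## VI. Illustration

### A. An error that defeats the integrator

Consider the model $\dot x=-x+u$, $y=y_r=x$, with the regulator $\dot\eta=y$, $u=-\eta$. Assumptions 1–4 hold. The process
$$\dot x=-x+u+\varepsilon\sin(2x/\varepsilon),\qquad y=x,$$
is within $\varepsilon$ of the model.

Under this regulator all solutions are bounded. The only equilibrium is the origin, and it is repelling, since the Jacobian there has trace $1$ and determinant $1$. A solution with $x\to0$ would converge to the largest invariant subset of $\{x=0\}$, which is the origin. So regulation fails from every nonzero initial state, however small $\varepsilon$ is, although the signed error has zero mean.

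The process is analytic and its regulated equilibrium is regular. By Proposition 3, when $\varepsilon<\delta$, every $\Sigma_\omega$ regulates it exactly from all of $\mathcal C$.

### B. A resonant model

The model $\dot x=u$, $y=y_r=x^3$ violates (a) and (c), so [1] does not apply.

The feedback $\dot\eta=-\eta+y$, $u=-\eta$ satisfies Assumption 1. This follows from LaSalle's principle, since $x^4/4+\eta^2/2$ has derivative $-\eta^2$. Assumptions 2 and 3 are immediate. Assumption 4 holds because $(x,u)\mapsto(u,x^3)$ has nonzero local degree. Propositions 1–4 therefore apply.

## VII. Conclusions

For models with a controllable linearization, the closeness of derivatives required in [1] can be dropped. Under Assumptions 1–4, one deterministic switched output feedback regulates exactly an open and dense set of processes in a $C^0$ ball. With random probing, it almost surely regulates each process in the ball that has a regular regulated equilibrium near the origin. For every other process in the ball, it almost surely brings the mean of $|y_r|$ to zero. The persistence of exact observability in Lemma 5 may be useful elsewhere.

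The controllers rely on an exhaustive search and on noise-free measurements. If switching never stops, the counters and memory of $\Sigma_\omega$ are unbounded. Outside a $C^1$ neighborhood of the model, we claim neither Lyapunov stability nor convergence of the full state. We do not know whether random probing can be avoided for all non-analytic processes, nor what happens for models with exactly one uncontrollable mode.

## References

[1] D. Astolfi and L. Praly, "Integral action in output feedback for multi-input multi-output nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, pp. 1559–1574, 2017. Statement numbers refer to arXiv:1508.00476.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] F. Poulain and L. Praly, "Robust asymptotic stabilization of nonlinear systems by state feedback," *IFAC NOLCOS*, 2010.

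[4] S. Zoboli, D. Astolfi and V. Andrieu, "Total stability and integral action for discrete-time nonlinear systems," arXiv:2210.03450.

[5] H. K. Khalil, "Universal integral controllers for minimum-phase nonlinear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[6] J. W. Simpson-Porco, "Analysis and synthesis of low-gain integral controllers for nonlinear systems," arXiv:2003.01348.

[7] M. Giaccagli, D. Astolfi, V. Andrieu and L. Marconi, "Sufficient conditions for global integral action via incremental forwarding for input-affine nonlinear systems," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[8] M. Bin, D. Astolfi and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794.

[9] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems Control Lett.*, vol. 6, 1985.

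[10] J.-B. Pomet, "Remarks on sufficient information for adaptive nonlinear regulation," *IEEE Conf. Decision and Control*, 1992.

[11] A. Ilchmann, "Universal adaptive stabilization of nonlinear systems," *Dynamics and Control*, vol. 7, pp. 199–213, 1997.

[12] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[13] E. Ott, C. Grebogi and J. A. Yorke, "Controlling chaos," *Phys. Rev. Lett.*, vol. 64, 1990.

[14] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, 2003.

[15] D. L. Lukes, "Global controllability of nonlinear systems," *SIAM J. Control*, vol. 10, 1972.

[16] S. S. Sastry and C. A. Desoer, "The robustness of controllability and observability of linear time-varying systems with application to the emergency control of power systems," Memorandum UCB/ERL M79/74, 1979.

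[17] M. H. A. Newman, "A theorem on periodic transformations of spaces," *Quart. J. Math.*, vol. 2, 1931.

[18] J. Kurzweil, "On the inversion of Lyapunov's second theorem on stability of motion," *Czechoslovak Math. J.*, vol. 6, 1956.

[19] E. D. Sontag, "On the observability of polynomial systems, I: Finite-time problems," *SIAM J. Control Optim.*, vol. 17, 1979.

[20] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, pp. 118–138, 1967.
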